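# On the Hardness of Bilevel Knapsack with Inexact Follower: A Two-Item Proof

Claude

*Autonomous unpublished manuscript*

Zare, Prokopyev and Sauré showed that a bilevel knapsack problem (BKP), in which both players' objective coefficients are affine in the leader's decision, is NP-hard for every follower's algorithm that meets a local optimality condition. The condition is that the algorithm packs only items of positive profit and leaves out no such item that still fits. We give a simpler proof, in which the follower chooses between two items. Every such algorithm then reacts optimally, and a single identity turns the leader's problem into SUBSET SUM. The identity also gives the NP-hardness of the associated robust and probabilistic models and, unless P = NP, rules out efficient approximation. A variant with more items shows, under the same condition, that BKP is strongly NP-hard for binary as well as continuous leader's variables.

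*Key words:* Bilevel Optimization, Inexact Follower, Knapsack Problem, Computational Complexity

## 1. Introduction

**Motivation.** A bilevel problem involves a *leader*, who decides first, and a *follower*, who responds by solving an optimization problem of his own.[^1] When that problem is a 0–1 knapsack problem, the follower may well settle for a heuristic. His response is then easy to compute, and one might hope that the leader's task becomes easy too.

Negative answers are known for particular heuristics. Briest et al. (2012) prove that a pricing problem is strongly NP-hard when the customer runs a greedy algorithm for the minimum knapsack problem. Pferschy et al. (2018) show that two Stackelberg subset sum games with a greedy follower have no constant-factor approximation unless P = NP. For followers who return locally optimal solutions in general mixed integer models, see Shi et al. (2023).

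The work closest to ours is Zare et al. (2020). Its main complexity result, Proposition 5, covers a whole class of heuristics at once: BKP is NP-hard for *every* follower's algorithm that satisfies a local optimality condition.

[^1]: The leader is "she" and the follower is "he" throughout.

**Objectives and assumptions.** We give a simpler proof of that proposition, for the same problem and the same algorithms. Nothing is assumed about their running time or their tie-breaking rules. The only outside fact that the proof needs is the NP-completeness of SUBSET SUM, which the original proof also uses.

The original reduction asks whether some of the integers $s_1,\dots,s_n$ sum to $k$ by giving the follower $n$ items with weights $s_i$ and a knapsack of capacity $k$. His problem is then itself hard, and his reaction generally depends on the algorithm. The argument therefore has three steps. It bounds the leader's value using the capacity, determines the reaction to a decision that encodes a solution, and recovers a solution from the two players' decisions when the bound is attained.

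**Main contributions.** We replace these steps by one identity. The follower packs one of two items, whose profits are $1\pm(s^\top\mathbf y-k)$, and the leader pays the profit that he collects. For every binary decision $\mathbf y$ and every algorithm in the class, she pays

$$1+|s^\top\mathbf y-k|.$$

Since this value does not depend on the algorithm, the proof also covers the models in which the leader hedges against several algorithms. Their hardness is stated without proof in Zare et al. (2020, Corollary 3). In a separate argument, we use one pair of items per edge of a graph to obtain strong NP-hardness.

Encoding SUBSET SUM or PARTITION as the maximum of two opposed affine functions is not our idea. It is the standard device for proving hardness of two-scenario problems in robust optimization; see Kouvelis and Yu (1997), Aissi et al. (2009) and Buchheim and Kurtz (2018). There, the inner maximum is exact by definition. What we add is a shift by one unit, after which the *signs* of the profits identify a maximizer. Even an inexact follower is then forced to find one.

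**Organization of the paper.** Section 2 defines the problem and the class of algorithms. Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2. Bilevel Knapsack Problem with Inexact Follower

The leader selects $\mathbf y$ from a non-empty bounded set $\mathcal Y\subseteq\mathbb R^{n_1}_+$, described by linear inequalities and binary restrictions on some of the variables. The follower then faces the problem

$$\max\big\{c(\mathbf y)^\top\mathbf x \;:\; w^\top\mathbf x\le d,\ \mathbf x\in\{0,1\}^{n_2}\big\},\tag{1}$$

where the weights $w_i$ and the capacity $d$ are positive. A *reaction algorithm* $h$ is any rule that, for each instance and each $\mathbf y\in\mathcal Y$, returns a feasible solution $\mathbf x^h(\mathbf y)$ of (1). Given $h$, the leader solves

$$[\mathbf{BKP}]\qquad \min_{\mathbf y\in\mathcal Y}\ f(\mathbf y,\mathbf x^h(\mathbf y)),\qquad\text{where } f(\mathbf y,\mathbf x):=g(\mathbf y)^\top\mathbf x+t^\top\mathbf y.\tag{2}$$

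The maps $c,g:\mathbb R^{n_1}\to\mathbb R^{n_2}$ are affine. Their coefficients, like those of $t$, may have either sign. All data are rational, and we call $c_i(\mathbf y)$ the *profit* of item $i$.

**Assumption A1:** For every instance and every $\mathbf y\in\mathcal Y$: (*i*) each item packed in $\mathbf x^h(\mathbf y)$ has positive profit; and (*ii*) no unpacked item of positive profit fits in the remaining capacity.

This is Assumption A5 of Zare et al. (2020), except that they word (*ii*) for all unpacked items. That wording can conflict with (*i*) when an item of non-positive profit still fits. It implies ours, so our results hold under either reading. Moreover, on all instances constructed below, even the stricter wording can be met at every $\mathbf y\in\mathcal Y$.

Zare et al. (2020) also consider a leader who knows only that $h$ lies in a non-empty finite set $\mathcal H$. She then minimizes an aggregate of the numbers $f(\mathbf y,\mathbf x^h(\mathbf y))$, $h\in\mathcal H$. The aggregate is their maximum in model **RBP**, their $\Gamma$-th smallest value in model **Γ-RBP**, and their mean under a given probability distribution in model **PBP**.

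## 3. Complexity of the Leader's Problem

### 3.1. BKP with two items

Our main result contains Proposition 5 of Zare et al. (2020).

**Proposition 1.** *For every reaction algorithm $h$ that satisfies **A1**, **BKP** is NP-hard. This holds even if $\mathcal Y=\{0,1\}^{n_1}$, $t=0$, $g=c$, and the follower has two items of unit weight and a knapsack of unit capacity.*

**Example 1.** Let $s=(3,5)^\top$ and $k=5$, and consider the two items described in Section 1.

| $\mathbf y$ | $s^\top\mathbf y-k$ | Profits | Item packed | Leader's value |
|---|---|---|---|---|
| $(0,0)$ | $-5$ | $(-4,\,6)$ | second | 6 |
| $(1,0)$ | $-2$ | $(-1,\,3)$ | second | 3 |
| $(0,1)$ | $0$ | $(1,\,1)$ | either | 1 |
| $(1,1)$ | $3$ | $(4,\,-2)$ | first | 4 |

Assumption **A1** leaves the follower a choice only in the third row, where it does not affect the leader. ■

The first sentence of Proposition 1 could also be obtained by ignoring the follower: take $g=0$ and $t=-s$, and impose $s^\top\mathbf y\le k$ on a binary $\mathbf y$. The optimal value is then $-k$ exactly when SUBSET SUM has a solution. This shortcut says nothing about the interaction of the two players. In our reduction, as in the original one, the leader has no linear constraints and $t=0$, so the hardness comes from the follower's reaction. Unlike the original instances, ours have profits that can be negative and that depend on all of the leader's variables, both of which (1) permits.

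The next two results follow from the same identity.

**Corollary 1.** *Let every algorithm in $\mathcal H$ satisfy **A1**. Under the restrictions of Proposition 1, **RBP**, **Γ-RBP** for any $\Gamma\in\{1,\dots,|\mathcal H|\}$, and **PBP** for any distribution are NP-hard. Unless P = NP, neither these problems nor **BKP** with $h\in\mathcal H$ can be approximated in polynomial time within a factor of $2^{n_1}$, even on instances with a positive optimal value.*

**Corollary 2.** *Proposition 1 and Corollary 1 remain true if **A1** is replaced by the requirement that the algorithm returns a solution of positive profit whenever (1) has one. In particular, they apply to exact algorithms and to approximation algorithms with any positive guarantee.*

### 3.2. BKP with small coefficients

Like the original reduction, the one behind Proposition 1 uses large numbers and binary leader's variables. Both can be avoided if the follower has more items.

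**Proposition 2.** *For every reaction algorithm $h$ that satisfies **A1**, **BKP** is strongly NP-hard, both for $\mathcal Y=\{0,1\}^{n_1}$ and for $\mathcal Y=[0,1]^{n_1}$. This holds even if $t=0$, all weights equal one, and all coefficients of $c$ and $g$ lie in $\{-1,0,1\}$.*

## 4. Conclusion

The NP-hardness of **BKP** under **A1** can be established without knowing how a heuristic behaves on a difficult knapsack problem. A follower who picks a profitable item out of two already evaluates an absolute value, and minimizing that value over binary decisions is hard. Our instances rely on profits that couple several of the leader's variables. It would be of interest to find an equally short argument for the defender-attacker model of Zare et al. (2020), in which each profit depends on a single continuous variable.

## Appendix. Proofs

**Proof of Proposition 1.** Given positive integers $s_1,\dots,s_n$ and $k$, SUBSET SUM asks whether $s^\top\mathbf y=k$ for some $\mathbf y\in\{0,1\}^n$. It is NP-complete (Garey and Johnson 1979). Write $\sigma=s^\top\mathbf y-k$ and take

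$$\mathcal Y=\{0,1\}^n,\qquad t=0,\qquad w_1=w_2=d=1,\qquad g(\mathbf y)=c(\mathbf y)=(1+\sigma,\ 1-\sigma)^\top.$$

The two profits are $1+|\sigma|$ and $1-|\sigma|$. The former is positive, so by **A1** the follower packs exactly one item, and its profit is positive. As $\sigma$ is an integer, $1-|\sigma|$ is positive only when $\sigma=0$, in which case the two profits are equal. Hence

$$f(\mathbf y,\mathbf x^h(\mathbf y))=1+|s^\top\mathbf y-k|\qquad\text{for all }\mathbf y\in\mathcal Y,\tag{3}$$

and the optimal value is $1$ if and only if SUBSET SUM has a solution. ■

**Proof of Corollary 1.** The right-hand side of (3) does not depend on $h$, so it is the objective function of all the models. For the second claim, first multiply $s$ and $k$ by $2^n$, which takes polynomial time. A decision then has value $1$ if it solves SUBSET SUM, and value at least $1+2^n$ otherwise. A $2^n$-approximation algorithm would therefore find a solution whenever one exists. ■

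**Proof of Corollary 2.** Assumption **A1** was used only to show that the follower packs an item of positive profit. The new requirement gives this directly. ■

**Proof of Proposition 2.** Computing the maximum number $\mu$ of edges in a cut of an unweighted graph $(V,E)$ is NP-hard (Garey et al. 1976). Assume $E\neq\emptyset$, and let $\mathcal Y$ be $\{0,1\}^V$ or $[0,1]^V$. Orient each edge $e=(u,v)$ arbitrarily and write $\sigma_e=y_u-y_v$. For each edge, create two items $e^+$ and $e^-$ of unit weight, with profits $1+\sigma_e$ and $-\sigma_e$, respectively. Set $d=|E|$ and

$$f(\mathbf y,\mathbf x)=\sum_{e\in E}\sigma_e\,(x_{e^-}-x_{e^+}).$$

For every $\mathbf y\in\mathcal Y$ and every binary $\mathbf x$,

$$f(\mathbf y,\mathbf x)\ \ge\ -\sum_{e\in E}|\sigma_e|\ \ge\ -\mu.$$

The second inequality holds because the convex function $\sum_e|\sigma_e|$ attains its maximum over $[0,1]^V$ at a binary point, where it counts the edges of a cut.

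Now let $\mathbf y$ be the incidence vector of one side of a maximum cut. Exactly one item of each pair has positive profit: $e^+$ if $\sigma_e\in\{0,1\}$, and $e^-$ if $\sigma_e=-1$. These $|E|$ items fit together, so by **A1** the follower packs precisely them. Thus $f(\mathbf y,\mathbf x^h(\mathbf y))=-\sum_e|\sigma_e|=-\mu$, which is the optimal value. All numbers in the instance are integers of absolute value at most $|E|$, so the hardness is strong. ■
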